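# The Price of Fusion in Multi-View Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Many multi-view clustering algorithms summarize each graph separately and then fuse the summaries, once or repeatedly. In the multi-view stochastic block model of Cohen-Addad, d'Orsi, Lattanzi and Nasser, late fusion recovers $k$ communities from $O(\log k)$ views, provided that each view is above the Kesten–Stigum threshold. We prove that below this threshold every such scheme needs exponentially more views than necessary. While $O(\log k)$ views still determine the communities, $k^{1/100}$ views do not suffice for any algorithm that extracts $o(n\log n)$ bits from them, that is, asymptotically less than it takes to write one view down. The bound is unconditional and allows unlimited computation and interaction.

For a fixed number of rounds we find the exact threshold. If each view has signal-to-noise ratio $\lambda<1$, late fusion needs $(2+o(1))\frac{1-\lambda}{\lambda}k\log k$ views. With $R\ge2$ rounds the number is $(1+o(1))\frac{1-\lambda}{\lambda}k\log^{(R)}k$, where $\log^{(R)}$ is the $R$-fold iterated logarithm. Linear-time algorithms attain these thresholds.

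## 1 Introduction

A data set often comes with several graphs on the same vertices, each recording one kind of interaction. Algorithms for clustering such data differ in when they combine the graphs [DSA24]. *Early fusion* merges them first. *Late fusion* clusters each graph and merges the results. In iterative schemes, each view repeatedly revises its clustering in the light of the others [KD11]. The last two never look at two graphs together, and the basic question about them is what this costs.

Cohen-Addad, d'Orsi, Lattanzi and Nasser [CDLN24] proposed a model in which the question is precise. They proved that late fusion recovers $k$ communities from $O(\log k)$ views, whereas the union graph reaches the Kesten–Stigum threshold only with order $k^2$ views. Their algorithm requires every view to be strong enough to be clustered on its own, and they left open how many views are needed when the views are weaker. Their lower bound concerns a fusion step that is promised only the correlation of its inputs, so it does not limit what better summaries could achieve.

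**Model.** We use their model with identically distributed views.

**Model 1.1 (Multi-view stochastic block model).** Fix $d>0$ and $\varepsilon\in(0,1)$, and put $\theta=\varepsilon/2$.

1. Draw independent uniform maps $f_1,\dots,f_t:[k]\to\{\pm1\}$.
2. Draw $z\in[k]^n$ uniformly, and let $x_\ell=f_\ell(z)\in\{\pm1\}^n$.
3. Put each pair $ij$ in the view $G_\ell$ independently with probability $\frac dn(1+\theta x_{\ell i}x_{\ell j})$.

The agreement $\operatorname{agr}(\hat z,z)$ is the fraction of correctly labeled vertices, maximized over permutations of $[k]$. The *accuracy* of an estimator is its expected agreement.

The signal-to-noise ratio of a view is $\lambda=d\theta^2$. A balanced two-community graph can be clustered better than chance exactly when $\lambda>1$, the Kesten–Stigum threshold [Mas14, MNS15, MNS18]. **We assume $\lambda<1$ throughout.**

To cover every way of fusing summaries, we give each view to a different holder.

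**Definition 1.2 (Fusion protocol).** Holder $\ell$ sees $G_\ell$. The holders write bits on a public board. The board determines who writes next, and each bit is a randomized function of the writer's view and the board. The output $\hat z$ is computed from the final board. The *cost* is the maximum number of bits written. In an *$R$-round protocol* all holders write simultaneously, $R$ times. Computation is not restricted.

Late fusion is the case $R=1$. Some limit on the cost is needed for the notion to have content, because an arbitrary $n\times n$ matrix of scores can encode the whole view. A view takes $\Theta(n\log n)$ bits, so cost $o(n\log n)$ is the most generous limit of smaller order. It allows any clustering with $n^{o(1)}$ classes and any embedding of bounded dimension and precision. We study two questions.

*Can summaries replace the graphs?* If one round of summaries is not enough, a long conversation between the views might be.

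*How many views suffice for a given number of rounds?* A random map $f_\ell$ is slightly unbalanced, so even a subcritical view leaks a little information through its degrees. Interaction can amplify this leak.

Previous work on multilayer block models lets the algorithm see all layers together. It gives sharp thresholds in two-community models [YLS25, GHL26] and computational lower bounds based on the low-degree heuristic [LZZ24, Li26]. Communication and memory lower bounds are known for mean estimation and for detecting planted structures [BGMNW16, GHPS26]. For sparse graph problems, there are interactive lower bounds of order $\sqrt n$ for approximating constraint satisfaction problems [FMW26], one-pass lower bounds for finding a near-maximum cut [LNSW26], and a bound of order $(n\log n)/r$ for $r$-round randomized protocols for connectivity [Zha26]. We know of no published superlinear bound, with unrestricted interaction, for community detection at bounded average degree.

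### 1.1 Results

As a baseline, logarithmically many views suffice at any signal strength if they are processed together.

**Fact 1.3.** Writing all views on the board, at cost $O(tn\log n)$, gives accuracy at least $1-\frac{60\log k}{\lambda t}-\frac1k-o(1)$.

**Unrestricted interaction.** Our main result says that no protocol of smaller cost comes close.

**Theorem 1.4 (Fusion needs exponentially more views).** Let $k$ be large enough and $t\le k^{1/100}$. There is $c=c(d,\varepsilon,k)>0$ such that, for all large $n$, every protocol of cost at most $c\,n\log n$ has accuracy at most $2k^{-1/20}$.

So for $C\log k\le t\le k^{1/100}$, with $C=C(d,\varepsilon)$, the communication complexity of recovery is of order $n\log n$, although the answer has only $n\log_2k$ bits.

**Few rounds.** For a fixed number of rounds we determine the phase transition. Let

$$t_1=2\,\frac{1-\lambda}{\lambda}\,k\log k,\qquad t_R=\frac{1-\lambda}{\lambda}\,k\log^{(R)}k\quad(R\ge2).$$

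**Theorem 1.5 (Views against rounds).** Fix $R\ge1$ and $\delta\in(0,1)$. Let $n\to\infty$ and then $k\to\infty$.

1. If $t\le(1-\delta)t_R$, every $R$-round protocol of cost $o(n\log n)$ has accuracy tending to $0$.
2. If $t\ge(1+\delta)t_R$, some $R$-round protocol, with cost and running time linear in $n$, has accuracy tending to $1$.
3. There is $\kappa_0=\kappa_0(d,\varepsilon)>0$ such that, for $t\le\kappa_0k$, the conclusion of (1) holds even if $R$ depends arbitrarily on $k$.

The lower bounds hold even if the holders know the maps. The algorithms do not need to know them. In particular, late fusion needs order $k\log k$ subcritical views, against order $k^2$ for the union graph and order $\log k$ for joint processing.

**Streaming.** The holders can simulate a streaming algorithm by writing its memory on the board after each view.

**Corollary 1.6.** In the setting of Theorem 1.4, suppose an algorithm makes $p$ passes over the edges of $G_1,\dots,G_t$, in this order, and then outputs a labeling with accuracy above $2k^{-1/20}$. Then it uses $\Omega_k(n\log n/p)$ bits of memory.

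### Organization

Section 2 describes the ideas. Section 3 contains the main tool, and Section 4 proves Theorem 1.4. Section 5 reduces protocols with few rounds to a problem on a tree. Appendix A solves that problem and proves Theorem 1.5. Section 6 lists open questions, and Appendix B contains the deferred proofs.

### Notation

Logarithms are natural. We use $o(\cdot)$ for $n\to\infty$ with all other parameters fixed, and $o_k(\cdot)$ for $k\to\infty$. Constants in $O(\cdot)$ depend only on $d$ and $\varepsilon$. We put $\gamma=(1-\lambda)/3$ and call $b_\ell=\frac1k\sum_af_\ell(a)$ the *bias* of view $\ell$.

Unless stated otherwise, the maps are fixed and $\mathbb P$ is the law of the model given them. Under $\mathbb Q$, graphs are independent samples of $G(n,d/n)$. A variable is *generated from* $X$ if it is a function of $X$ and fresh randomness. Public randomness in a protocol can be fixed by averaging, so we ignore it.

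We use the rectangle property of protocols: given the views, the probability of a transcript $\Pi$ has the form $\prod_\ell p_\ell(\Pi,G_\ell)$. Hence independent views remain independent after conditioning on $\Pi$.

## 2 Techniques

**Messages can be replaced by colorings.** Let $M$ be everything public about a view $G$. Its holder draws $r$ labelings, called replicas, from her posterior. Together they carry at most $H(M)+rI(x;G\mid M)$ information about $G$, so the message is paid for only once. If $H(M)=o(n\log n)$, we can take $r=o(\log n)$ and still make this payment $o(n)$ per replica. The replicas then color the vertices with only $n^{o(1)}$ colors. After a random permutation of the vertices, entropies of such colorings can be computed vertex by vertex. This is the source of the factor $\log n$.

**A barrier for interactive protocols.** Applying this argument round by round accumulates errors. Instead we stop the protocol when the log-likelihood ratio of its transcript reaches $t^{-5}n$, and we show that this state is exponentially unlikely. The holders publish colorings, and we compare what the colorings say about $z$ with the sum of what they say about the $x_\ell$.

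Because the views are subcritical, the sum must be noticeably larger. For random maps, however, the sum can be larger only at *heavy* vertices, whose label has become much more likely than $1/k$. A heavy vertex accounts for much information about $z$. A second moment bound shows that a small set of heavy vertices cannot recover that much from the graphs. So there are almost no heavy vertices, which gives a contradiction.

**Where the iterated logarithm comes from.** With few rounds, the replica argument shows that exchanging local neighborhoods is optimal. Put $\tau=\frac{\lambda}{1-\lambda}\frac tk$. In the first round a vertex receives a signal of total strength $\tau$. A signal of strength $s$ gives its posterior a collision probability of about $e^s/k$, so the next round has strength about $\tau e^s$. Decoding needs strength $2\log k$.

**Remark 2.1 (Connection with earlier techniques).** The chain-rule step in Lemma 3.2 is the one behind the pinning lemma [Mon08, RT12]. Separating heavy vertices is in the spirit of density-restoring partitions [GPW17], and the barrier is in the spirit of the Franz–Parisi potential [FP95]. Lemma 3.3 starts from the second moment of [MNS15]. Lemma 5.2 adapts the symmetrized divergence argument of [KF09, ACGP21] to biased priors. The recursion $s\mapsto\tau e^s$ is known from finding one hidden community [DM15, HWX18]. Fact 1.3 is a standard first-moment bound, as in [BMNN16].

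## 3 From messages to colorings

A *coloring* is a vector $v\in\mathcal A^n$, usually random, over a deterministic alphabet of size $n^{o(1)}$. A tuple of boundedly many colorings is a coloring. The *type* of a coloring lists the sizes of its classes. There are $e^{o(n)}$ types.

Holding the colorings fixed and drawing $i\in[n]$ uniformly, define

$$\hat H(y\mid v)=nH(y_i\mid v_i),\qquad \hat I(y;v\mid u)=nI(y_i;v_i\mid u_i).$$

For $y\in\Sigma^n$ let $\hat D(y\mid v)=n\log|\Sigma|-\hat H(y\mid v)$. This is nonnegative and increases when $v$ is refined. A subscript $V\subseteq[n]$ means that we restrict the colorings to $V$ and use $|V|$ in place of $n$.

**Fact 3.1 (Method of types [CK11]).** Given $v$ and the type of $(y,v)$, the number of possible $y$ lies between $e^{\hat H(y\mid v)-o(n)}$ and $e^{\hat H(y\mid v)}$. Consequently:

1. For fixed $v$ and uniform $y$, $\mathbb E\,e^{\hat D(y\mid v)}\le e^{o(n)}$.
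2. $H(y\mid v)\le\mathbb E\hat H(y\mid v)+o(n)$. Equality holds up to $o(n)$ if the law of $y$ given $v$ is invariant under the permutations that preserve $v$.

A bar means that all objects are relabeled by the same independent uniform permutation $\pi$ of $[n]$. Barred colorings satisfy the invariance in (2).

**Lemma 3.2 (Replica lemma).** Let $G$ be a random graph whose law has Kullback–Leibler divergence $o(n)$ from a permutation-invariant law. Let $y$ be a coloring over a bounded alphabet. Let $H(M)=o(n\log n)$, and let $u$ be a coloring, possibly constant, determined by $M$. Then some coloring $v$ generated from $(G,M)$ satisfies

$$I(\bar y;\bar G\mid\bar u,\bar v)\le I(y;G\mid M)+o(n).$$

*Proof.* Choose $r=o(\log n)$ with $H(M)=o(rn)$. Given $(G,M)$, draw $y^1,\dots,y^r$ independently from the conditional law of $y$. By conditional independence,

$$I(u,y^1,\dots,y^r;G)\le H(M)+rI(y;G\mid M).$$

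The hypothesis on $G$ gives $I(\pi;\bar G)=o(n)$. By the chain rule,

$$\sum_{s\le r}I(\bar y^s;\bar G\mid\bar u,\bar y^{<s})\le I(\pi,\bar u,\bar y^1,\dots,\bar y^r;\bar G)=I(\pi;\bar G)+I(u,y^1,\dots,y^r;G).$$

So some term $s$ of the sum is at most $I(y;G\mid M)+o(n)$. Take $v=y^{<s}$. Its alphabet has size $e^{O(r)}=n^{o(1)}$, and $(y,G,M,v)$ has the same law as $(y^s,G,M,v)$. ∎

We also need two consequences of $\lambda<1$. For one view with signs $x$, let

$$L(G\mid x)=\frac{\mathbb P(G\mid x)}{\mathbb Q(G)},\qquad w_G(x)=2^{-n}L(G\mid x),\qquad Z_V(x,G)=2^{-|V^c|}\sum_{x':\,x'_V=x_V}L(G\mid x').$$

**Lemma 3.3 (One subcritical view).** For large $n$ the following hold.

1. For fixed $x$ and $V$, and $G$ drawn given $x$, we have $\mathbb EZ_V(x,G)\le\gamma^{-1/2}e^{|V|^2/(2\gamma n)}$.
2. There is a permutation-invariant function $Y$ with $\mathbb E_{\mathbb Q}Y^2\le\gamma^{-1/2}$ such that, for all graphs $G$ and colorings $v$,
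$$\sum_xw_G(x)\exp\Big(\frac{\gamma}{4n}\hat D(x\mid v)^2\Big)\le e^{o(n)}Y(G).$$

We defer the proof to Appendix B.

## 4 The lower bound for interactive protocols

In this section we prove Theorem 1.4. By adding silent holders we may assume $t=\lfloor k^{1/100}\rfloor$. Put

$$\alpha=t^{-5},\qquad\Lambda=t^{13},\qquad\Delta=t^{-40}.$$

**Good maps.** The *codeword* of a label $a$ is $(f_1(a),\dots,f_t(a))$.

**Definition 4.1.** The maps are *good* if, for every halfspace $\mathcal H\subseteq\{\pm1\}^t$, the fraction of labels with codeword in $\mathcal H$ is within $\Delta$ of $2^{-t}|\mathcal H|$.

By Sauer's lemma there are at most $2^{(t+1)^2}$ halfspaces. Since $k\Delta^2\ge k^{1/5}$, Hoeffding's inequality shows that the maps are good with probability at least $1-1/k$. Fix good maps for the rest of the section.

Then $|b_\ell|\le2\Delta$, so $\mathbb P(x_\ell=x,G_\ell=G)\le e^{2\Delta n}w_G(x)\mathbb Q(G)$. By Lemma 3.3(2), for every coloring $v$ generated from $G_\ell$,

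$$\mathbb EY(G_\ell)\le e^{2\Delta n+o(n)},\qquad\mathbb E\exp\Big(\frac{\gamma}{4n}\hat D(x_\ell\mid v)^2\Big)\le e^{2\Delta n+o(n)}.\tag{4.1}$$

Given a coloring $T$, call vertex $i$ *heavy* if more than a $\Lambda/k$ fraction of the vertices of color $T_i$ have label $z_i$.

**Lemma 4.2.** For all $z$ and $T$, the set $U$ of heavy vertices satisfies

$$\sum_\ell\hat D_{U^c}(x_\ell\mid T)\le\hat D(z\mid T)-(\log\Lambda-1)|U|+3n/\Lambda.$$

We defer the proof to Appendix B.

**Measuring progress.** Let $\Pi$ be the transcript of a protocol of cost $o(n\log n)$. An *extension* is a coloring $T=(T_1,\dots,T_t)$ in which each $T_\ell$ is generated from $(G_\ell,\Pi)$ with its own randomness. Thus $(\Pi,T)$ is again the transcript of a protocol. Define

$$\Phi=\log\frac{\mathbb P(\Pi\mid z)}{\mathbb Q(\Pi)},\qquad\Phi_T=\log\frac{\mathbb P(\Pi,T\mid z)}{\mathbb Q(\Pi,T)}.$$

A *tilt* is a law $\mathbb P'=\mathbb P(\cdot\mid\mathcal E)$ with $\mathbb P(\mathcal E)\ge e^{-o(n)}$. Primes denote quantities computed under it. A tilt satisfies $\mathrm{KL}(\mathbb P'\Vert\mathbb P)=o(n)$ and, by Jensen's inequality,

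$$\mathbb E'X\le\log\mathbb Ee^X+o(n).\tag{4.2}$$

New variables are always generated by the same kernel under $\mathbb P$ and $\mathbb P'$, so $\mathbb P'$ remains a tilt.

**Lemma 4.3.** For every extension $T$, tilt $\mathbb P'$ and view $\ell$,

$$\max\{\mathbb E'\Phi,\ \mathbb E'\hat D(z\mid T)\}\le\mathbb E'\Phi_T+o(n),\tag{4.3}$$

$$\frac{\gamma}{4n}\mathbb E'\big[\hat D(x_\ell\mid T_\ell)^2\big]\le\mathbb E'\Phi+2\Delta n+o(n).\tag{4.4}$$

*Proof.* Weighting the law of $(z,\Pi,T)$ by $e^{-\Phi_T}$ replaces all views by samples of $\mathbb Q$ independent of $z$. Hence $\mathbb Ee^{\Phi-\Phi_T}=1$, and $\mathbb Ee^{\hat D(z\mid T)-\Phi_T}\le e^{o(n)}$ by Fact 3.1(1). Now (4.2) gives (4.3).

By the rectangle property $\Phi=\sum_\ell\phi_\ell$, where

$$\phi_\ell=\log\frac{\sum_G\mathbb P(G\mid x_\ell)\,p_\ell(\Pi,G)}{\sum_G\mathbb Q(G)\,p_\ell(\Pi,G)}.$$

Weighting the law of $(z,\Pi)$ by $e^{-\phi_\ell}$ replaces only view $\ell$. So $\mathbb Ee^{-\phi_\ell}=1$ and $\mathbb E'\phi_\ell\ge-o(n)$.

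Weighting the law of $(z,G_\ell,\Pi,T_\ell)$ by $e^{-(\Phi-\phi_\ell)}$ replaces all the other views. After this replacement $T_\ell$ is generated from $G_\ell$ alone, so (4.1) gives

$$\mathbb E\exp\Big(\frac{\gamma}{4n}\hat D(x_\ell\mid T_\ell)^2-\Phi+\phi_\ell\Big)\le e^{2\Delta n+o(n)}.$$

Applying (4.2) gives (4.4). ∎

The next lemma is where the cost of the protocol enters. Let $\varphi(A)=A-\gamma A^2/(4n)$, which is increasing and 1-Lipschitz on $[0,n]$.

**Lemma 4.4.** Let $T$ be an extension, $\mathbb P'$ a tilt, and $U\subseteq[n]$ a set determined by $(z,T)$. There is an extension $T^*$ refining $T$ such that

$$\mathbb E'\Phi_T\le\sum_\ell\mathbb E'\varphi\big(\hat D(x_\ell\mid T^*_\ell)\big)+2t\Delta n+o(n),\tag{4.5}$$

$$\mathbb E'\Phi_T\le\sum_\ell\mathbb E'\big[\hat D_{U^c}(x_\ell\mid T_\ell^*)+\log Z_U(x_\ell,G_\ell)\big]+o(n).\tag{4.6}$$

*Proof.* Let $M_\ell=(\Pi,T_\ell)$. The views are independent under both $\mathbb P(\cdot\mid z,\Pi,T)$ and $\mathbb Q(\cdot\mid\Pi,T)$. Under the latter, the law of $G_\ell$ depends only on $M_\ell$. Bayes' rule gives

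$$\sum_\ell\log L(G_\ell\mid x_\ell)=\Phi_T+\sum_\ell\log\frac{\mathbb P(G_\ell\mid z,\Pi,T)}{\mathbb Q(G_\ell\mid M_\ell)}.$$

Take expectations under $\mathbb P'$. Replacing a numerator by $\mathbb P'(G_\ell\mid z,\Pi,T)$ raises the expectation by at most $\mathrm{KL}(\mathbb P'\Vert\mathbb P)$. Replacing a denominator by $\mathbb P'(G_\ell\mid M_\ell)$ can only lower it. Therefore

$$\mathbb E'\Phi_T\le\sum_\ell\big[\mathbb E'\log L(G_\ell\mid x_\ell)-I'(z,T;G_\ell\mid M_\ell)\big]+o(n).\tag{4.7}$$

Fix $\ell$ and write $x,G,M$ for $x_\ell,G_\ell,M_\ell$. We bound the bracket in two ways.

First apply Lemma 3.2 under $\mathbb P'$ with $y=x$, obtaining $v$. Then

$$I'(z,T;G\mid M)\ge H'(\bar x\mid\bar v)-H'(\bar x\mid\bar G,\bar v)-o(n).$$

By Fact 3.1, the first entropy is $n\log2-\mathbb E'\hat D(x\mid v)+o(n)$. The second is at most the cross-entropy of any guess for the conditional law of $x$. Use the guess proportional to $w_G(x)\exp(\gamma\hat D(x\mid v)^2/(4n))$. Its normalizing constant is at most $e^{o(n)}Y(G)$, and $\mathbb E'\log Y(G)\le2\Delta n+o(n)$ by (4.1) and (4.2). All these quantities are unchanged by relabeling. So the bracket is at most $\mathbb E'\varphi(\hat D(x\mid v))+2\Delta n+o(n)$.

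Next let $S_i=x_i\mathbf 1[i\in U]$. Apply Lemma 3.2 to $y=(x,S)$, which is a function of $(z,T)$, obtaining $v'$. Then

$$I'(z,T;G\mid M)\ge H'(\bar x\mid\bar v',\bar S)-H'(\bar x\mid\bar G,\bar v',\bar S)-o(n).$$

The first entropy is $\mathbb E'[\,|U^c|\log2-\hat D_{U^c}(x\mid v')\,]+o(n)$. For the second, use the guess $2^{-|U^c|}L(G\mid x)/Z_U(x,G)$ on the vectors consistent with $S$. The bracket is then at most $\mathbb E'[\hat D_{U^c}(x\mid v')+\log Z_U(x,G)]+o(n)$.

Set $T_\ell^*=(T_\ell,v,v')$ and use monotonicity under refinement. ∎

**The barrier.**

**Lemma 4.5.** Let $k$ be large. There is no sequence of protocols of cost $o(n\log n)$, along any sequence $n\to\infty$, for which

$$\mathbb P(|\Phi-\alpha n|\le3\log n)\ge e^{-o(n)}.$$

*Proof.* Suppose there is, and let $\mathbb P'$ be the tilt by this event.

*Step 0: choosing the extension.* The quantity $\limsup_n\mathbb E'\hat D(z\mid T)/n$ is at most $\log k$. Choose a sequence of extensions $T$ that comes within $\Delta$ of its supremum, and pass to a subsequence on which the limsup is a limit. Every extension $T^*$ refining $T$ then satisfies

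$$\mathbb E'\hat I(z;T^*\mid T)\le\Delta n+o(n).$$

Let $U$ be the set of heavy vertices for $T$, and put $A_\ell=\hat D(x_\ell\mid T)$. In each realization, $x_{\ell i}$ and $\mathbf 1[i\in U]$ are functions of $(z_i,T_i)$. So refining $T$ to $T^*$ increases each of $\hat D(x_\ell\mid\cdot)$ and $\hat D_{U^c}(x_\ell\mid\cdot)$ by at most $\hat I(z;T^*\mid T)$. Lemma 4.4 therefore gives

$$\mathbb E'\Phi_T\le\sum_\ell\mathbb E'\varphi(A_\ell)+3t\Delta n+o(n),\tag{4.8}$$

$$\mathbb E'\Phi_T\le\sum_\ell\mathbb E'\big[\hat D_{U^c}(x_\ell\mid T)+\log Z_U(x_\ell,G_\ell)\big]+t\Delta n+o(n).\tag{4.9}$$

*Step 1: $\mathbb P'(|U|>\gamma n/t)\to0$.* Otherwise, along a subsequence, conditioning further on this event gives a tilt $\mathbb P''$. Under $\mathbb P''$ apply (4.3), then (4.5), and then (4.4) to the resulting extension $T^*$. Since $\mathbb E''\Phi\le\alpha n+o(n)$, we get

$$\mathbb E''\hat D(z\mid T)\le O(t\sqrt\alpha)\,n=O(t^{-3/2})\,n.$$

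Lemma 4.2 gives $|U|\le\hat D(z\mid T)+3n/\Lambda$. For large $k$ this contradicts $|U|>\gamma n/t$.

*Step 2: there are very few heavy vertices.* Let $\beta=e^2/\Lambda$. The views are independent given $z$. Summing Lemma 3.3(1) over all possible values of $U$ gives

$$\mathbb E\Big[\beta^{|U|}e^{-t|U|^2/(2\gamma n)}\prod_\ell Z_U(x_\ell,G_\ell)\Big]\le\gamma^{-t/2}(1+\beta)^n.$$

By Step 1, $\frac{t}{2\gamma n}\mathbb E'|U|^2\le\frac12\mathbb E'|U|+o(n)$. So (4.2) gives

$$\sum_\ell\mathbb E'\log Z_U(x_\ell,G_\ell)\le\big(\log\Lambda-\tfrac32\big)\mathbb E'|U|+\beta n+o(n).$$

Insert this and Lemma 4.2 into (4.9), and use (4.3):

$$\mathbb E'\hat D(z\mid T)\le\mathbb E'\hat D(z\mid T)-\tfrac12\mathbb E'|U|+(3/\Lambda+\beta+t\Delta)n+o(n).$$

Thus $\mathbb E'|U|=O(t^{-13})n$.

*Step 3: the contradiction.* By convexity of the divergence, $A_\ell\le\hat D_{U^c}(x_\ell\mid T)+|U|$. Lemma 4.2, Step 2 and (4.3) give

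$$\sum_\ell\mathbb E'A_\ell\le\mathbb E'\Phi_T+O(t^{-12})n.$$

Comparing with (4.8) yields $\sum_\ell\mathbb E'A_\ell^2=O(t^{-12})n^2$. By Cauchy–Schwarz, $\sum_\ell\mathbb E'A_\ell=O(t^{-11/2})n$. Now (4.3) and (4.8) give $t^{-5}=\alpha\le O(t^{-11/2})$, which is false for large $k$. ∎

*Proof of Theorem 1.4.* Consider protocols of cost $o(n\log n)$ along any sequence $n\to\infty$, padded to a fixed length. Flip each written bit independently with probability $n^{-3}$. This changes the output with probability $o(1)$.

Let $\Phi_j$ be the value of $\Phi$ for the first $j$ bits. Then $\Phi_0=0$ and $|\Phi_{j+1}-\Phi_j|\le3\log n$. Lemma 4.5, applied to the truncated protocols, gives

$$\max_j\mathbb P(|\Phi_j-\alpha n|\le3\log n)\le n^{-2}$$

for large $n$. By a union bound, the final value satisfies $\mathbb P(\Phi\ge\alpha n)\to0$.

When the views are drawn from $\mathbb Q$, the output is independent of $z$. A change of measure and the Chernoff bound give

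$$\mathbb P\big(\operatorname{agr}(\hat z,z)\ge\alpha,\ \Phi<\alpha n\big)\le e^{\alpha n}\,k!\,\Big(\frac e{k\alpha}\Big)^{\alpha n}\to0.$$

Averaging over the maps, the limiting accuracy is at most $\alpha+1/k<2k^{-1/20}$. If no constant $c$ worked, we could find $n_j\to\infty$ and protocols of cost at most $n_j\log n_j/j$ that violate this bound. ∎

## 5 Protocols with few rounds

**The tree.** Let $\mathcal T$ be the following Galton–Watson tree. The root $o$ has a uniform label. For each $\ell$ and $a'$, a vertex with label $a$ has $\mathrm{Poisson}\big(\frac dk(1+\theta f_\ell(a)f_\ell(a'))\big)$ children with label $a'$, joined to it by edges of view $\ell$. We use standard local convergence [MNS15, Hof24]: the empirical law of labeled neighborhoods of any fixed radius converges in probability to the corresponding law in $\mathcal T$.

Suppose each $\ell$-child of the root carries a mark generated from its subtree. Under a uniform prior on the child's label, let $\nu$ be the law of the mark and $\mu$ the posterior mean of $f_\ell$ given the mark. Given $f_\ell(z_o)=x$, the marks form a Poisson process with intensity

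$$d\,(1+\theta x\mu)\,\nu.\tag{5.1}$$

A *run* of a path is a maximal stretch of edges of one view. Let $W^\rho$ be the unlabeled subtree formed by the paths from $o$ with at most $\rho$ runs. Define

$$\operatorname{opt}_R=\mathbb E\max_a\mathbb P(z_o=a\mid W^R).$$

**Algorithm 1 (Local fusion).** The parameters are integers $h_\rho,N_\rho$ for $\rho\le R$. In round $\rho$, holder $\ell$ does the following for every vertex $i$.

1. Take the ball of radius $h_\rho$ around $i$ in $G_\ell$.
2. Mark each vertex $j\ne i$ of the ball with everything the *other* holders have written about $j$.
3. If the ball is a tree with at most $N_\rho$ vertices, write its rooted, marked isomorphism class. Otherwise write $*$.

Finally, give each vertex the label that is most likely on $\mathcal T$, given what was written about that vertex.

The alphabets are finite, so the cost and running time are linear in $n$. Only the last step uses the maps.

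**Theorem 5.1 (Local fusion is optimal).** Suppose $|b_\ell|<1-\lambda$ for all $\ell$. Every $R$-round protocol of cost $o(n\log n)$ has accuracy at most $\operatorname{opt}_R+o(1)$. With suitable parameters, Algorithm 1 comes arbitrarily close to $\operatorname{opt}_R$.

We need two lemmas, proved in Appendix B. Let $\mathcal C$ be the component of $o$ in view $\ell$ of $\mathcal T$, and let $\mathcal C_h$ be its part up to depth $h$. A *survey* gives each $j\in\mathcal C$ a variable $\omega_j$, generated independently from $z_j$ by a fixed channel.

**Lemma 5.2 (Distant labels are irrelevant).** Suppose $|b_\ell|<1-\lambda$, and let $z_{\partial h}$ be the labels at depth $h$ in $\mathcal C$. Then $I(z_o;z_{\partial h}\mid\mathcal C_h,\omega_{\mathcal C_h})\to0$ as $h\to\infty$. The convergence is uniform over surveys with a finite alphabet whose support does not depend on the label.

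**Lemma 5.3 (Stability).** Suppose $|b_\ell|<1-\lambda$ for all $\ell$. For every $\delta>0$ there are $h,N,K$ with the following property. Let $u$ be the transcript of the first $\rho-1$ rounds of Algorithm 1, with any parameters. Let $u'_\ell$ be the message of holder $\ell$ in round $\rho$, with parameters $h,N$. Then every coloring $v$ satisfies

$$\mathbb E\hat I(z;v\mid u,u'_\ell)\le\delta n+K\,I(z;v\mid G_\ell,u)+o(n).$$

*Proof of Theorem 5.1.* For the second claim take all $h_\rho=h$ and all $N_\rho$ large. With probability close to one, what is written about the root determines $W^R$ up to depth $h$. The claim follows from martingale convergence.

For the first claim, run Algorithm 1 alongside the given protocol. Let $\Pi^\rho$ and $u^\rho$ be the two transcripts after $\rho$ rounds, and put

$$\eta_\rho=\limsup_n\frac1nI(z;\Pi^\rho\mid u^\rho).$$

We show that if round $\rho$ uses the parameters of Lemma 5.3, then

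$$\eta_\rho\le t(\delta+K\eta_{\rho-1}).\tag{5.2}$$

Write $\Pi^\rho=(\Pi,M_1,\dots,M_t)$ and $u^\rho=(u,u'_1,\dots,u'_t)$. Given $(z,u^\rho)$, the views have the product law $\bigotimes_\ell\mathbb P(G_\ell\mid z,u,u'_\ell)$. Its expected divergence from $\bigotimes_\ell\mathbb P(G_\ell\mid u,u'_\ell)$ is $\sum_\ell I(z;G_\ell\mid u,u'_\ell)$.

Run the given protocol on both laws and apply the chain rule for divergence. Both laws remain products given $\Pi^\rho$, and the $\ell$-th factor of the second depends only on $(u,u'_\ell,\Pi,M_\ell)$. Hence

$$I(z;\Pi^\rho\mid u^\rho)\le\sum_\ell\big[I(z;G_\ell\mid u,u'_\ell)-I(z;G_\ell\mid u,u'_\ell,\Pi,M_\ell)\big].$$

Apply Lemma 3.2 with $y=z$, message $(u,u'_\ell,\Pi,M_\ell)$ and side coloring $(u,u'_\ell)$. It gives a coloring $v$ generated from $(G_\ell,u,\Pi)$. The law of $(z,G_\ell,u,u'_\ell)$ is permutation invariant. So, up to $o(n)$, the $\ell$-th bracket is at most

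$$I(\bar z;\bar G_\ell\mid\bar u,\bar u'_\ell)-I(\bar z;\bar G_\ell\mid\bar u,\bar u'_\ell,\bar v)\le I(\bar z;\bar v\mid\bar u,\bar u'_\ell)=\mathbb E\hat I(z;v\mid u,u'_\ell)+o(n).$$

Each bit of $\Pi$ is generated from the board and either $G_\ell$ or the other views $G_{-\ell}$. Conditioning on such a bit cannot increase the mutual information between $G_\ell$ and $(z,G_{-\ell})$. So

$$I(G_\ell;z\mid u,\Pi)\le I(G_\ell;z,G_{-\ell}\mid u)=I(G_\ell;z\mid u).$$

Equivalently, $I(z;\Pi\mid G_\ell,u)\le I(z;\Pi\mid u)$. Thus $I(z;v\mid G_\ell,u)\le I(z;\Pi\mid u)$, and Lemma 5.3 gives (5.2).

We have $\eta_0=0$, and $K$ does not depend on the parameters of earlier rounds. Choosing the parameters from the last round backward makes $\eta_R$ arbitrarily small.

By Fact 3.1, $\mathbb E\hat I(z;\hat z\mid u^R)\le I(z;\hat z\mid u^R)+o(n)\le\eta_Rn+o(n)$. By Pinsker's inequality, the empirical law of $(z_i,u^R_i,\hat z_i)$ is within expected total variation $\sqrt{\eta_R}+o(1)$ of a Markov chain. The accuracy is therefore at most

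$$\frac1n\,\mathbb E\sum_c\max_a\#\{i:u_i^R=c,\ z_i=a\}+\sqrt{\eta_R}+o(1).$$

By local convergence the first term tends to $\mathbb E\max_a\mathbb P(z_o=a\mid u_o^R)$. This is at most $\operatorname{opt}_R$, because $u_o^R$ is a function of $W^R$. ∎

## 6 Conclusions and future directions

Below the Kesten–Stigum threshold, summarizing the views separately costs exponentially many views, and interaction does not remove this cost. Two questions remain open.

**The exponent for unrestricted interaction.** We did not optimize the exponent $1/100$, and the proof does not reach $1$. We conjecture that the linear lower bound of Theorem 1.5(3) also holds when the number of rounds grows with $n$.

**Other regimes.** Our results take $n\to\infty$ before $k\to\infty$ and assume $\lambda<1$. They do not cover $k$ growing with $n$, or the critical case $\lambda=1$.

## A The number of views on the tree

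### A.1 Poisson observations

An *observation* consists of the marks of the $\ell$-children of the root, as in (5.1), for $\ell$ in some set of views. Let $\nu_\ell$ and $\mu_\ell$ be the corresponding laws and posterior means. Summing over these views, put

$$s_\ell=\lambda\mathbb E\mu_\ell^2,\qquad s=\sum_\ell s_\ell,\qquad s'=\theta\lambda\sum_\ell\mathbb E|\mu_\ell|^3\le\frac s2,$$

$$\Gamma_{aa'}=\sum_\ell s_\ell f_\ell(a)f_\ell(a'),\qquad g=\max_{a\ne a'}|\Gamma_{aa'}|.$$

Let $\mathbb E_0$ refer to independent Poisson processes with intensities $d\cdot\nu_\ell$. Given $z_o=a$, the observation has density

$$L_a=\prod_\ell e^{-d\theta b_\ell f_\ell(a)}\prod_j\big(1+\theta f_\ell(a)\mu_{\ell j}\big)$$

with respect to them. Its unconditional density is $Z=\frac1k\sum_aL_a$. The exponential formula for Poisson processes gives

$$\mathbb E_0L_aL_{a'}=e^{\Gamma_{aa'}},\qquad\mathbb E_0L_a^2L_{a'}\le e^{s+s'+2\Gamma_{aa'}}.\tag{A.1}$$

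For any density $Z$ and any $|y|\le Z$ we have $|y^2/Z-y^2|\le|y||Z-1|$. Hence

$$\big|\mathbb E_0[y^2/Z]-\mathbb E_0y^2\big|\le\sqrt{\mathbb E_0y^2\cdot\operatorname{Var}_0Z}.\tag{A.2}$$

**Lemma A.1.** Let $m$ be the posterior of $z_o$ given the observation. Put $p=\mathbb E\max_am_a$ and $\xi=\mathbb E\|m\|_2^2$.

1. $p^2\le\xi\le2e^s/k+\operatorname{Var}_0Z$.
2. If $e^{2s}\le k$, then $k\xi\ge\frac12e^{s-s'-2g}$.
3. $p\ge1-ke^{-(s-g)/4}$.
4. Suppose $s'+g=o_k(s)$ and $s/\log k\to\beta\in(0,\infty)$. Then $p\to1$ if $\beta>2$, and $p\to0$ if $\beta<2$.

*Proof.* With $y=\|L\|_2/k\le Z$ we have $\xi=\mathbb E_0[y^2/Z]$ and $\mathbb E_0y^2=e^s/k$. So (A.2) gives (1).

By Cauchy–Schwarz, $\xi\ge(\mathbb E_0y^2)^2/\mathbb E_0[y^2Z]$. By (A.1), $\mathbb E_0[y^2Z]\le k^{-1}e^{s+s'}(e^{2g}+e^{2s}/k)$. This gives (2).

A view with $f_\ell(a)\ne f_\ell(a')$ contributes the factor $\exp\big(-d\,\mathbb E[1-\sqrt{1-\theta^2\mu_\ell^2}]\big)\le e^{-s_\ell/2}$ to $\mathbb E_0\sqrt{L_aL_{a'}}$. The $s_\ell$ of such views sum to $(s-\Gamma_{aa'})/2$. The Bhattacharyya bound and a union bound give (3).

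For (4), the variable $\log L_{z_o}$ has conditional mean $s/2+O(s')$ and variance $O(s)$. So $\log L_{z_o}/\log k\to\beta/2$ in probability. Let $K=k^{(2+\beta)/4}$. If $\beta<2$, then $L_{z_o}\le K$ with probability tending to one, and any estimator satisfies $\mathbb P(\hat z_o=z_o,\ L_{z_o}\le K)\le K/k\to0$. If $\beta>2$, then $L_{z_o}>K$ with probability tending to one, and (A.1) gives $\mathbb P(\exists a\ne z_o:L_a\ge K)\le ke^g/K\to0$. ∎

### A.2 Amplification within a view

**Lemma A.2.** Fix a view with bias $|b|\le1/2$ and any survey. Let $x$ be the sign of the root, $q=\mathbb E(\mathbb E[x\mid\omega_o])^2$ and $\mu=\mathbb E[x\mid\mathcal C,\omega]$. Then $\mathbb E\mu^2=O(q)$. For the empty survey,

$$\mathbb E\mu^2=\frac{b^2}{1-\lambda}+O(|b|^3),\qquad\mathbb E|\mu|^3=O(|b|^{5/2}).$$

*Proof.* Let $e_h$ be the second moment of the posterior mean given $(\mathcal C_h,\omega_{\mathcal C_h})$. Then $e_0=q$ and $e_h\to\mathbb E\mu^2$. Put $r=\mathbb E[x\mid\omega_o]$ and $s=\lambda e_h$. At depth $h+1$ the posterior mean is $y/Z$, where

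$$y=\tfrac{1+r}2L_+-\tfrac{1-r}2L_-,\qquad Z=\tfrac{1+r}2L_++\tfrac{1-r}2L_-.$$

Here $L_\pm$ are the densities of the marked children given $x=\pm1$, and $Z$ is the density of all the data when $\omega_o$ is made independent under $\mathbb E_0$. By (A.1),

$$\mathbb E_0y^2=\sinh s+q\cosh s,\qquad\operatorname{Var}_0Z=\cosh s-1+q\sinh s.$$

So (A.2) gives $e_{h+1}=q+\lambda e_h+O((q+e_h)^{3/2})$. For $q$ below a constant, induction gives $e_h\le2q/(1-\lambda)$, and then $\mathbb E\mu^2=q/(1-\lambda)+O(q^{3/2})$. For larger $q$ this estimate is trivial. The empty survey has $q=b^2$.

For the empty survey we also have

$$\operatorname{artanh}\mu=\operatorname{artanh}b-d\theta b+\sum_j\operatorname{artanh}(\theta\mu_j).$$

Given $x$, the sum is compound Poisson, with $i$-th cumulant $d\,\mathbb E[(1+\theta x\mu)\operatorname{artanh}^i(\theta\mu)]$. So the right side has mean $O(|b|)$, and its second and third cumulants are $O(b^2)$. Since $\theta<1/2$, we have $|\operatorname{artanh}(\theta\mu)|\le1.1\,\theta|\mu|$, and the fourth cumulant is at most $0.6\,\mathbb E\mu^4$. Thus

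$$\mathbb E\mu^4\le\mathbb E\operatorname{artanh}^4\mu\le0.6\,\mathbb E\mu^4+O(|b|^3).$$

Hence $\mathbb E\mu^4=O(|b|^3)$, and Cauchy–Schwarz bounds the third moment. ∎

### A.3 Putting everything together

We now let the maps be random.

**Fact A.3.** Let $B=\mathbb E[mm^{\mathsf T}]$ for a random probability vector $m$, and suppose the off-diagonal entries of $B$ are uniformly $o_k(\operatorname{tr}B)$. Draw $t'\ge k$ maps independently. With probability $1-o_k(1)$, for all $a,a'$,

$$\sum_\ell(f_\ell^{\mathsf T}Bf_\ell)f_\ell(a)f_\ell(a')=\big(\mathbf 1[a=a']+o_k(1)\big)\,t'\operatorname{tr}B.$$

This remains true if the maps with $b_\ell=0$ are omitted from the sum.

*Proof.* A summand has mean $\operatorname{tr}B$ if $a=a'$, and $2B_{aa'}$ otherwise. By Khintchine's inequality its $L^{10}$ norm is $O(\operatorname{tr}B)$. By the Marcinkiewicz–Zygmund inequality, a deviation of $k^{-1/4}t'\operatorname{tr}B$ has probability $O(k^{-5/2})$. Take a union bound over pairs. Finally $\mathbb P(b_\ell=0)=O(k^{-1/2})$, so by Cauchy–Schwarz the omitted weights $f_\ell^{\mathsf T}Bf_\ell$ have expected sum $o_k(t'\operatorname{tr}B)$. ∎

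Let $\tau=\frac\lambda{1-\lambda}\frac tk$, and suppose $k\le t\le k^2$. Then $\max_\ell|b_\ell|=o_k(1)$ with probability $1-o_k(1)$. Apply Lemma A.2, and Fact A.3 with $m$ uniform, for which $f_\ell^{\mathsf T}Bf_\ell=b_\ell^2$. With probability $1-o_k(1)$, the observation $W^1$ satisfies

$$s=(1+o_k(1))\tau,\qquad s'+g=o_k(s).\tag{A.3}$$

*Proof of Theorem 1.5, parts (1) and (3).* By adding silent holders we may take $t$ to be the largest value allowed. By Theorem 5.1 it suffices to show that $\operatorname{opt}_R\to0$ in probability. For $R=1$ in part (1), this follows from (A.3) and Lemma A.1(4).

In the other cases put $\kappa=t/k$ and $\sigma_{\ell\ell'}=\frac1k\langle f_\ell,f_{\ell'}\rangle$. By the inequalities of Hoeffding, Chebyshev and Bernstein, with probability $1-o_k(1)$,

$$\max_\ell|b_\ell|=o_k(1),\qquad\sum_\ell b_\ell^4\le\frac{4t}{k^2},\qquad\max_\ell\sum_{\ell'\ne\ell}\sigma_{\ell\ell'}^2\le2\kappa.$$

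In particular, the off-diagonal part of the matrix $(\sigma_{\ell\ell'}^2)$ has operator norm at most $2\kappa$.

The tree $W^\rho$ is an observation. Let $s_\ell^{(\rho)}$ be its weights and $s^{(\rho)}$ their sum. Put $\zeta_\rho=\big(t\sum_\ell(s_\ell^{(\rho)})^2\big)^{1/2}\ge s^{(\rho)}$, so that $\zeta_0=0$. The average of $\Gamma_{aa'}^2$ over all pairs is

$$\sum_{\ell,\ell'}s^{(\rho)}_\ell s^{(\rho)}_{\ell'}\sigma_{\ell\ell'}^2\le(1+2\kappa)\zeta_\rho^2/t.$$

Let $E_\rho=(1+2\kappa)\zeta_\rho^2e^{s^{(\rho)}}/t$. Since $|e^r-1-r|\le r^2e^s$ for $|r|\le s$, (A.1) gives

$$\operatorname{Var}_0Z\le\sum_\ell s_\ell^{(\rho)}b_\ell^2+E_\rho\le2\zeta_\rho/k+E_\rho.\tag{A.4}$$

In $W^{\rho+1}$, the mark of an $\ell$-child consists of its descendants in view $\ell$ together with a survey. The survey is a copy of $W^\rho$ without the $\ell$-children of its root. This reduced observation also satisfies (A.4), and for it $y=\frac1k\sum_af_\ell(a)L_a$ has

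$$\mathbb E_0y^2\le b_\ell^2+\sum_{\ell'\ne\ell}s^{(\rho)}_{\ell'}\sigma_{\ell\ell'}^2+E_\rho.$$

The survey has $q=\mathbb E_0[y^2/Z]$. So Lemma A.2 and (A.2) give $s_\ell^{(\rho+1)}=O(\mathbb E_0y^2+\operatorname{Var}_0Z)$. Taking Euclidean norms over $\ell$, we get

$$\zeta_{\rho+1}\le C\big(\kappa+\kappa\zeta_\rho+(1+\kappa)\zeta_\rho^2e^{s^{(\rho)}}\big)\tag{A.5}$$

for some $C=C(d,\varepsilon)$. By Lemma A.1(1) and (A.4), it is enough to show $\zeta_R=o_k(\log k)$.

If $\kappa$ is a small enough constant, (A.5) keeps $\zeta_\rho\le2C\kappa$ for every $\rho$. This proves part (3).

In part (1) we have $\kappa=O(\log^{(R)}k)$ and $\zeta_1=O(\kappa)$. By (A.3), $s^{(1)}=(1-\delta+o_k(1))\log^{(R)}k$. So (A.5) gives

$$\zeta_2\le(\log^{(R-1)}k)^{1-\delta+o_k(1)}=o_k(\log^{(R-1)}k).$$

If $2\le j\le R$ and $\zeta_\rho=o_k(\log^{(j)}k)$, then (A.5) gives $\zeta_{\rho+1}=o_k(\log^{(j-1)}k)$. By induction $\zeta_R=o_k(\log k)$. ∎

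*Proof of Theorem 1.5, part (2).* By ignoring views we may take $t=\lceil(1+\delta)t_R\rceil$.

We first remove the need to know the maps. The empirical law of the vector of $t$ degrees of a vertex converges to

$$\frac1k\sum_a\bigotimes_\ell\mathrm{Poisson}\big(d+d\theta b_\ell f_\ell(a)\big).$$

Distinct exponentials are linearly independent, so the generating function of this law determines the multiset of vectors $(b_\ell f_\ell(a))_\ell$. This identifies the views with $b_\ell\ne0$, and their maps up to signs and a common relabeling. There are finitely many candidates, and their laws remain distinct when degrees are truncated at a large constant. So the holders add truncated degrees to their first message, and the output rule selects the closest candidate, which is correct with probability $1-o(1)$. It then discards the views with $b_\ell=0$.

By Theorem 5.1, it remains to recover $z_o$ from the part of $W^R$ in the remaining views. For $R=1$ this follows from (A.3) and Lemma A.1(4).

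For $R\ge2$, split the views into groups $J_1,\dots,J_R$, with $|J_\rho|=k$ for $\rho\ge2$. We construct observations $O_\rho$ generated from $W^\rho$ that use only the first $\rho$ groups. Let $O_1$ be $W^1$ restricted to $J_1$. By (A.3) and Lemma A.1(2), it has $k\xi\ge(\log^{(R-1)}k)^{1+\delta-o_k(1)}$.

Suppose $O_{\rho-1}$ has $k\xi/\log^{(j)}k\to\infty$, where $j=R-\rho+1$. Mark each $J_\rho$-child of the root with its own posterior $m$ given $O_{\rho-1}$. Erase this mark independently with some probability, replacing $m$ by the uniform vector. Choose the probability so that $B=\mathbb E[mm^{\mathsf T}]$ satisfies $\lambda k\operatorname{tr}B=8\log^{(j)}k$. This defines $O_\rho$, with weights $s_\ell=\lambda f_\ell^{\mathsf T}Bf_\ell$.

The matrix $B$ is independent of the maps in $J_\rho$, and its entries are at most $1/k=o_k(\operatorname{tr}B)$. By Fact A.3,

$$s=(8+o_k(1))\log^{(j)}k,\qquad g=o_k(s).$$

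If $j\ge2$, Lemma A.1(2) and $s'\le s/2$ give $k\xi\ge(\log^{(j-1)}k)^{4-o_k(1)}$, and the induction continues. If $j=1$, Lemma A.1(3) gives error probability at most $k^{-1+o_k(1)}$. ∎

## B Deferred proofs

*Proof of Fact 1.3.* We may assume $t\ge60\log k$. Then with probability at least $1-1/k$, the codewords are at pairwise distance at least $t/3$. Use maximum likelihood over all $k^n2^{kt}$ choices of labeling and maps.

For a candidate with signs $x'_\ell$, let $D_\ell\le n/2$ be the Hamming distance from $x_\ell$ to the nearer of $\pm x'_\ell$. At least $\frac n2\sum_\ell D_\ell$ edge probabilities differ from the true ones. Each has Bhattacharyya coefficient at most $1-\lambda/(2n)$. So the candidate is at least as likely as the truth with probability at most $\exp(-\frac\lambda4\sum_\ell D_\ell)$. By a union bound, the maximizer $\hat z$ has $\sum_\ell D_\ell\le5n\log k/\lambda$ with probability $1-o(1)$.

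After aligning signs, all but a fraction $\delta=30\log k/(\lambda t)$ of the vertices have an estimated codeword at distance less than $t/6$ from the true one. On these vertices $z_i=\psi(\hat z_i)$, where $\psi$ is nearest-codeword decoding. The communities have size $n/k+o(n)$, so $\psi$ misses at most $\delta k+o(1)$ labels. At most that many labels have two or more preimages. Hence the agreement is at least $1-2\delta-o(1)$. ∎

*Proof of Lemma 3.3.* For large $n$,

$$\mathbb E_{\mathbb Q}L(G\mid x)L(G\mid x')=\prod_{i<j}\Big(1+\frac{\lambda}{n-d}x_ix_jx'_ix'_j\Big)\le\exp\Big(\frac{1-2\gamma}{2n}\langle x,x'\rangle^2\Big).$$

Let $S$ be a sum of at most $n$ independent uniform signs. Write $e^{r^2/2}=\mathbb Ee^{r\mathsf g}$ with $\mathsf g$ standard Gaussian, and use $\cosh r\le e^{r^2/2}$. For every real $u$ this gives

$$\mathbb E\exp\Big(\frac{1-\gamma}{2n}(u+S)^2\Big)\le\gamma^{-1/2}e^{u^2/(2\gamma n)}.$$

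If $x'$ agrees with $x$ on $V$ and is uniform elsewhere, then $\langle x,x'\rangle=|V|+S$. This proves (1).

For (2), define

$$Y(G)^2=\sum_{x,x'}w_G(x)w_G(x')e^{\gamma\langle x,x'\rangle^2/(2n)}.$$

The bounds above give $\mathbb E_{\mathbb Q}Y^2\le\gamma^{-1/2}$.

Let $\mathcal X$ be the set of $x$ for which $(x,v)$ has a given type. All $x\in\mathcal X$ have the same orthogonal projection $p$ onto the vectors that are constant on the classes of $v$. Bounding the divergence by $\chi^2$ gives $\hat D(x\mid v)\le\|p\|^2$. If $x,x'$ are drawn independently from $\mathcal X$ with weights $w_G$, then $\mathbb E\langle x,x'\rangle=\|\mathbb Ex\|^2\ge\|p\|^2$. By Jensen's inequality,

$$Y(G)^2\ge w_G(\mathcal X)^2e^{\gamma\hat D(x\mid v)^2/(2n)}.$$

Take square roots and sum over the $e^{o(n)}$ types. ∎

*Proof of Lemma 4.2.* Write $D(\cdot)$ for the divergence from the uniform law. Fix a class of $T$. Let $m$ be the empirical law of its labels, $w$ the mass of the labels with $m(a)>\Lambda/k$, and $m'$ the law conditioned on the other labels. (If $w=1$, omit the terms with $m'$.) Since $(1-w)\log(1-w)\ge-w$,

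$$D(m)\ge w(\log\Lambda-1)+(1-w)D(m').$$

It therefore suffices to prove

$$(1-w)\sum_\ell D(f_\ell(m'))\le(1-w)D(m')+3/\Lambda,$$

and then to sum over the classes, weighted by their sizes.

Let $p_\ell$ be the mean of $f_\ell$ under $m'$, and let $F(x)=\prod_\ell(1+p_\ell x_\ell)$ on $\{\pm1\}^t$. We evaluate $F$ on labels through their codewords, so that $\sum_\ell D(f_\ell(m'))=\mathbb E_{m'}\log F$. The function $F$ has mean one on the cube and is at most $2^t$. Its superlevel sets are halfspaces. With $K=t^{27}$ and $a$ uniform in $[k]$, goodness of the maps gives

$$\mathbb E_a\min(F,K)\le1+K\Delta,\qquad\mathbb P_a(F>K)\le1/K+\Delta.$$

The Donsker–Varadhan inequality gives $\mathbb E_{m'}\log\min(F,K)\le D(m')+K\Delta$. Also $(1-w)\,m'(F>K)\le\Lambda(1/K+\Delta)$. The total error is at most $K\Delta+t\Lambda(1/K+\Delta)\le3/\Lambda$. ∎

*Proof of Lemma 5.2.* Write $b=b_\ell$ and $x=f_\ell(z_o)$. Given $x$, the pair $(z_o,\omega_o)$ is independent of the other data. So we may replace $z_o$ by $x$ in the mutual information. Let $\mu_h^+$ and $\mu_h^-$ be the posterior means of $x$ with and without $z_{\partial h}$. Define

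$$\psi(\mu)=\theta\mu\operatorname{artanh}(\theta\mu),\qquad\chi(\mu)=\frac{(\mu-b)\operatorname{artanh}\mu}{1-b^2},\qquad\delta_h=\mathbb E\psi(\mu_h^+)-\mathbb E\psi(\mu_h^-).$$

For data with posterior mean $\mu$, the symmetrized divergence between its laws given $x=1$ and $x=-1$ equals $4\mathbb E\chi(\mu)$. This divergence adds over data that are conditionally independent given $x$. The root's survey contributes a finite amount, the same with and without $z_{\partial(h+1)}$. By (5.1), the marked children contribute $4d\,\mathbb E\psi(\mu_h^\pm)$. Hence

$$\mathbb E\chi(\mu_{h+1}^+)-\mathbb E\chi(\mu_{h+1}^-)=d\,\delta_h.$$

We have

$$\psi''=\frac{2\theta^2}{(1-\theta^2\mu^2)^2},\qquad\chi''=\frac{2(1-b\mu)}{(1-b^2)(1-\mu^2)^2},$$

so $\theta^2(1+|b|)\chi-\psi$ is convex. Since $\mu^-_{h+1}$ is a conditional expectation of $\mu^+_{h+1}$, Jensen's inequality gives $\delta_{h+1}\le\lambda(1+|b|)\delta_h$. Here $\lambda(1+|b|)<1$ and $\delta_0\le1$. Finally $\theta^2\mathbb E(\mu_h^+-\mu_h^-)^2\le\delta_h$, and the binary entropy is uniformly continuous. ∎

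*Proof of Lemma 5.3.* Call $i$ *regular* if its ball of radius $2h$ in $G_\ell$ is a tree with at most $N$ vertices. Define a coloring $c$ as follows. It records $(u_i,u'_{\ell i})$. For regular $i$ it also records the isomorphism class of the ball of radius $h$, with all vertices marked by $u$ and those at distance $h$ marked by their labels. Then

$$\hat I(z;v\mid u,u'_\ell)\le\hat I(z;c\mid u,u'_\ell)+\hat I(z;v\mid c).\tag{B.1}$$

*The first term.* Divided by $n$, it converges to $I(z_o;c_o\mid u_o,u'_{\ell o})$ on $\mathcal T$. By induction on the rounds, what holder $\ell'$ writes about a vertex $j$ of a tree depends only on the branches that leave $j$ through view $\ell'$. So what the holders other than $\ell$ have written forms a survey $\omega$ on $\mathcal C$. Its alphabet is finite, and by (5.1) its support does not depend on the label.

The color $c_o$ is a function of $(\mathcal C,\omega,z_{\partial h})$. Given $z_{\partial h}$, the data beyond depth $h$ say nothing more about $z_o$. The pair $(u_o,u'_{\ell o})$ determines $(\mathcal C_h,\omega_{\mathcal C_h})$ unless $|\mathcal C_h|>N$. The limit is therefore at most

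$$I(z_o;z_{\partial h}\mid\mathcal C_h,\omega_{\mathcal C_h})+\mathbb P(|\mathcal C_h|>N)\log k.$$

By Lemma 5.2 this is below $\delta/2$ once $h$, and then $N$, are large. These choices do not depend on the earlier rounds.

*The second term.* Select each vertex independently with probability $p=N^{-2}$. Let $V$ consist of the selected regular vertices that have no other selected vertex within distance $2h$ in $G_\ell$. There are only $n^{o(1)}$ colors. So with probability $1-o(1)$, the empirical laws of $(z_i,c_i,v_i)$ on $V$ and on $[n]$ are within total variation $\mathbb P(|\mathcal C_{2h}|>N)+Np+o(1)$.

The conditional entropy of a $[k]$-valued variable is uniformly continuous in total variation, with a modulus that depends only on $k$ [AF04]. For large $N$ it follows that

$$\mathbb E\hat I(z;v\mid c)\le\frac2p\,\mathbb E\hat I_V(z;v\mid c)+\frac{\delta n}2+o(n).$$

Let $\mathcal F$ consist of $G_\ell$, $u$, $V$ and the labels of all vertices at distance at least $h$ from $V$. It determines $c$ on $V$. By the rectangle property,

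$$\mathbb P(z\mid G_\ell,u)\propto\mathbb P(G_\ell\mid z)\prod_{\ell'\ne\ell}\mathbb P(G_{\ell'}\text{ is consistent with }u\mid z).$$

The first factor depends only on the type of $x_\ell$ and on the number of edges of $G_\ell$ whose endpoints have equal signs. The other factors depend only on the type of $(z,u)$, because Algorithm 1 commutes with permutations of the vertices.

Take $i,j\in V$ with $c_i=c_j$. Their balls of radius $h$ are disjoint. Exchanging the labels of these balls along an isomorphism of marked balls preserves every factor. So, given $\mathcal F$, the law of $z_V$ is invariant under the permutations of $V$ that preserve $c$. Applying Fact 3.1(2) conditionally on $\mathcal F$ gives

$$\mathbb E\hat I_V(z;v\mid c)\le I(z_V;v\mid\mathcal F)+o(n)\le I(z;v\mid G_\ell,u)+o(n).$$

Together with (B.1), this proves the lemma with $K=2N^2$. ∎
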